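\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\hx}{\hat x}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\du}{\delta_{\rm u}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Weak Recovery Threshold\\ for Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Phase retrieval asks for a signal $x\in\C^d$ given $n$ noisy values of $|x^*a_i|^2$. For Gaussian vectors $a_i$ and small noise, Mondelli and Montanari proved that an estimate correlated with $x$ becomes available exactly when $n/d$ passes $1$, and that a spectral method finds it. We give a short, self-contained proof of this theorem, and of their lower and upper bounds for generalized linear models over $\C$ and $\R$.

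The impossibility result follows from one application of the Cauchy--Schwarz inequality. The spectral result rests on a non-asymptotic bound for the largest eigenvalue of a Gaussian covariance matrix with weights of both signs. One Gaussian integration by parts proves this bound, which replaces free probability and the theory of spiked matrices.
\end{abstract}

\section{Introduction}

We revisit the estimation of a unit vector $x\in\C^d$ from $n$ \emph{generalized linear measurements} $y_i\sim p(\,\cdot\mid x^*a_i)$, where the sensing vectors $a_i$ are known, independent and standard Gaussian. The main example is \emph{phase retrieval},
\begin{equation}\label{eq:pr}
y_i=|x^*a_i|^2+w_i,\qquad w_i\sim_{i.i.d.}{\sf N}(0,\sigma^2).
\end{equation}
Let $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$. A unit-norm estimator $\hx$ achieves \emph{weak recovery} if $\liminf\E|x^*\hx|>0$. The main theorem of \cite{MM} says when this is possible.

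\begin{theorem*}[Mondelli and Montanari]
Let $x$ be uniform on the unit sphere of $\C^d$, and let the measurements follow \eqref{eq:pr}.
\begin{itemize}
\item If $\delta<1$, then $\E|x^*\hx|\to0$ for every estimator and every $\sigma\ge0$.
\item If $\delta>1$, there is $\sigma_0(\delta)>0$ such that a spectral method achieves weak recovery for all $\sigma\in[0,\sigma_0(\delta)]$.
\end{itemize}
\end{theorem*}

The theorem comes with two results for general $p$. Recovery is impossible below a threshold $\delta_\ell$, and spectral methods succeed exactly above a threshold $\du$. We reprove all these statements from two inequalities, both valid for finite $n$ and $d$.

The first is Lemma \ref{lem:second}, which bounds the posterior mean of $xx^*$ directly by a weighted second moment of the likelihood ratio. It removes the passage in \cite{MM} through conditional entropy, Laplace's method, an extra sample, Pinsker's inequality and truncation.

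The second concerns the spectral method, whose output is the principal eigenvector of
\begin{equation}\label{eq:D}
D=\frac1n\sum_{i=1}^n\cT(y_i)\,a_ia_i^*
\end{equation}
for a pre-processing function $\cT$. The optimal $\cT$ takes both signs, and the hard step has been to show that the noise part of $D$ has no stray eigenvalue above its bulk. We prove that, for independent standard Gaussian $b_i\in\C^k$ and real weights $t_i<1$ of either sign,
\begin{equation}\label{eq:key}
\E\,\lmax\Big(\sum_{i=1}^n t_i\,b_ib_i^*\Big)\le k+\sum_{i=1}^n\frac{t_i}{1-t_i}.
\end{equation}
Optimizing the scale of the weights gives the exact asymptotic edge. What remains is a resolvent computation at real points to the right of the spectrum. We never need the limiting spectral distribution, and we use no free probability, spiked-model theorem, Gaussian comparison inequality or state evolution. The only random matrix inputs are three textbook concentration estimates, listed in Section \ref{sec:upper}.

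Sections \ref{sec:complex} and \ref{sec:real} state the results, and Sections \ref{sec:lower} and \ref{sec:upper} prove the general bounds. Appendices \ref{app:lower} and \ref{app:upper} specialize them to phase retrieval, which gives the theorem above. Appendix \ref{app:unb} is not needed for that theorem. It extends the optimality of $\du$ to unbounded $\cT$, which the argument in \cite{MM} does not cover.

\subsection{Related Work}

Lu and Li \cite{LL} found the asymptotic overlap of the spectral estimator for real data and $\cT\ge0$. The block decomposition of $D$, the functions $\psi,\phi$ and the overlap formula in Section \ref{sec:upper} are theirs. Mondelli and Montanari \cite{MM} treated complex data and signed $\cT$ by combining the spiked-model theorem of \cite{BY} with the outlier theorem for free convolutions of \cite{BBCF}. We take from \cite{MM} the two thresholds, the optimal $\cT$ and the moment calculations behind them. Luo, Alghamdi and Lu \cite{LAL} optimized the overlap, and observed that a divergence hypothesis in \cite{LL,MM} can be dropped.

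Later analyses mostly address richer models. The paper \cite{KZM} extends the strategy of \cite{MM} to multi-index models, \cite{ZJVM} uses approximate message passing, and \cite{Sto} recovers the overlap by random duality theory. The closest in outline to Section \ref{sec:upper} is the work of Krzakala, Mergny and Piccolo \cite{KMP} on matrix-valued weights, which also proceeds by an edge bound and a Schur complement. Their edge bound comes from a linearization, the comparison with a free model in \cite{BCSH}, and a Fock space estimate. For scalar weights, \eqref{eq:key} does this job. The leave-one-out calculation that follows it is classical \cite{SB}.

Our proof of \eqref{eq:key} uses the Gibbs measure of a spherical integral. Asymptotics of such integrals \cite{GM} are an established route to large deviations of the top eigenvalue \cite{GH}, also for weighted covariance matrices \cite{Mai,HM}. We do not evaluate the integral. We integrate by parts and discard a term of definite sign, a device familiar from spin glasses \cite{Tal}. We are not aware of an earlier use of it for \eqref{eq:key}. Finally, the principle that a second moment bound rules out estimation is well known; see for example \cite{BMVVX}. Lemma \ref{lem:second} is a direct form of it.

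\section{Main Results: Complex Case}\label{sec:complex}

\subsection{Notation and System Model}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The signal $x$ is uniform on the unit sphere of $\C^d$, and independently $a_i\sim_{i.i.d.}{\sf CN}(0,I_d)$. In \cite{MM} the signal is $\sqrt d\,x$ and the sensing vectors are $a_i/\sqrt d$, which changes neither the measurements nor the eigenvectors of $D$.

Given $g_i=x^*a_i$, the measurements $y_i\in\R$ are drawn independently from a law $p(\,\cdot\mid g_i)$ that depends only on $|g_i|$. The pair $(G,Y)$ is a copy of $(g_1,y_1)$, and $\cD=(a_i,y_i)_{i\le n}$ denotes the data.

Let $M=\E[xx^*\mid\cD]$. Then $\|M\|_F\le1$, and for every unit-norm estimator $\hx$, possibly randomized,
\begin{equation}\label{eq:M}
\E|x^*\hx|^2=\E[\hx^*M\hx]\le\E\|M\|_F,\qquad
{\sf MMSE}_{\rm PR}:=\E\|xx^*-M\|_F^2=1-\E\|M\|_F^2 .
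\end{equation}
Thus $\E\|M\|_F\to0$ rules out weak recovery and forces ${\sf MMSE}_{\rm PR}\to1$.

\subsection{Information-Theoretic Lower Bound}

Suppose that $p(y\mid g)$ is a density with respect to Lebesgue or counting measure, and put $\bar p(y)=\E\,p(y\mid G)$. Let $G_1,G_2$ be jointly circular standard Gaussians with $\E[G_1\overline{G_2}]=c$. Define
\[
f(c)=\int\frac{\E[p(y\mid G_1)\,p(y\mid G_2)]}{\bar p(y)}\,{\rm d}y
\]
and
\begin{equation}\label{eq:dl}
\delta_\ell=\sup\big\{\delta:\ \delta\log f(c)+\log(1-|c|^2)<0\ \text{ for all }0<|c|<1\big\}.
\end{equation}

\begin{theorem}[Lower Bound for a General Model]\label{th:lower}
If $\delta<\delta_\ell$, then $\E\|M\|_F=O(d^{-1/2})$. Moreover, for a fresh sensing vector $a$ and every bounded measurable real function $\Phi$,
\begin{equation}\label{eq:pred}
\E\Big[\big(\Phi(x^*a)-\E[\Phi(x^*a)\mid\cD,a]\big)^2\Big]\longrightarrow\Var\Phi(G).
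\end{equation}
\end{theorem}

Theorem 1 of \cite{MM} is the case $\Phi(g)=\int\varphi(y)p(y\mid g)\,{\rm d}y$ with $\varphi$ bounded. For phase retrieval, the same argument gives a bound that is uniform in the noise.

\begin{corollary}[Lower Bound for Phase Retrieval]\label{cor:lower}
In the model \eqref{eq:pr}, for every $\sigma\ge0$ and $n\le d-2$,
\[
\E\|M\|_F\le\frac{\sqrt d}{d-n-1}.
\]
\end{corollary}

\subsection{Upper Bound via Spectral Method}

No density is needed here. Set $V(y)=\E[|G|^2\mid Y=y]$ and
\begin{equation}\label{eq:du}
\frac1\du=\E[(V(Y)-1)^2],\qquad
\cT^*_\delta(y)=\frac{V(y)-1}{V(y)+\sqrt{\delta/\du}-1}\quad\text{for }\delta>\du.
\end{equation}
When $p$ is a density, substituting $V(y)=\E[|G|^2p(y\mid G)]/\bar p(y)$ gives the formulas of \cite{MM}. The spectral estimator $\hx$ is a unit eigenvector of \eqref{eq:D} for its largest eigenvalue. If that eigenvalue is multiple, we draw $\hx$ uniformly from the unit sphere of its eigenspace.

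\begin{theorem}[Spectral Threshold for a General Model]\label{th:upper}
If $\delta>\du$ and $\cT=\cT^*_\delta$, then $|x^*\hx|$ converges almost surely to a positive constant. If $\delta\le\du$, then $|x^*\hx|\to0$ almost surely for every measurable $\cT:\R\to\R$. Both claims also hold for deterministic unit vectors $x$.
\end{theorem}

\begin{corollary}[Upper Bound for Phase Retrieval]\label{cor:upper}
In the model \eqref{eq:pr}, let $\delta>1$ and
\[
\cT(y)=\frac{y_+-1}{y_++\sqrt\delta-1},\qquad y_+=\max(y,0).
\]
There are $\sigma_0,\epsilon>0$, depending only on $\delta$, such that for each $\sigma\in[0,\sigma_0]$ the overlap $|x^*\hx|$ converges almost surely to a constant larger than $\epsilon$. This constant is continuous in $\sigma$.
\end{corollary}

By \eqref{eq:M} and bounded convergence, the two corollaries give the theorem in the introduction.

\section{Main Results: Real Case}\label{sec:real}

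Now let $x$ be uniform on the unit sphere of $\R^d$, and let $a_i,G,G_1,G_2$ be real standard Gaussians. The law $p(\,\cdot\mid g)$ may depend on the sign of $g$. Replace $\log(1-|c|^2)$ by $\frac12\log(1-c^2)$ in \eqref{eq:dl}, and keep \eqref{eq:du}.

\begin{theorem}[Real Sensing Model]\label{th:real}
Theorems \ref{th:lower} and \ref{th:upper} hold in the real case. For real phase retrieval with $\delta<1/2$, we have $\E\|M\|_F=O(d^{-1/2})$ uniformly in $\sigma\ge0$. For $\delta>1/2$, Corollary \ref{cor:upper} holds with $\sqrt{2\delta}$ in place of $\sqrt\delta$.
\end{theorem}

The changes needed for this theorem follow each of the complex proofs.

\section{Proof of Theorem \ref{th:lower}: Information-Theoretic Lower Bound}\label{sec:lower}

\subsection{Complex Case}

\begin{lemma}[Posterior Mean]\label{lem:second}
Let $x,x'$ be independent and uniform on the sphere, and let $c=x^*x'$. Then
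\[
\big(\E\|M\|_F\big)^2\le\E\big[|c|^2f(c)^n\big].
\]
\end{lemma}

\begin{proof}
Let $Q$ be the law under which the $y_i$ are i.i.d.\ with density $\bar p$ and independent of the Gaussian vectors $a_i$. Given $x$, the data have density $L_x=\prod_ip(y_i\mid x^*a_i)/\bar p(y_i)$ with respect to $Q$. Their marginal density is $\E_xL_x$, and $M=\E_x[L_xxx^*]/\E_xL_x$ by Bayes' rule. The denominator cancels when we change measure, so
\[
\big(\E\|M\|_F\big)^2=\big(\E_Q\|\E_x[L_xxx^*]\|_F\big)^2
\le\E_Q\|\E_x[L_xxx^*]\|_F^2=\E_{x,x'}\big[|c|^2\,\E_Q[L_xL_{x'}]\big].
\]
The samples are independent, so $\E_Q[L_xL_{x'}]=f(c)^n$.
\end{proof}

The variable $|c|^2$ has density $(d-1)(1-m)^{d-2}$ on $[0,1]$. Hence, if $f(c)^n\le(1-|c|^2)^{-k}$ for some $k<d-1$, then
\begin{equation}\label{eq:beta}
\big(\E\|M\|_F\big)^2\le(d-1)\int_0^1m(1-m)^{d-2-k}\,{\rm d}m=\frac{d-1}{(d-k-1)(d-k)}.
\end{equation}

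\begin{proof}[Proof of Theorem \ref{th:lower}]
Choose $\delta'>\delta$ in the set appearing in \eqref{eq:dl}. Then \eqref{eq:beta} applies with $k=n/\delta'$. Since $k/d\to\delta/\delta'<1$, the first claim follows.

For the second, assume without loss of generality that $\E\Phi(G)=0$, and put $K(c)=\E[\Phi(G_1)\Phi(G_2)]$. This function is bounded. It tends to $0$ as $c\to0$, because the law of $(G_1,G_2)$ tends to the product law in total variation. Let $x',x''$ be conditionally independent draws from the posterior. The right side of \eqref{eq:pred} exceeds the left side by
\[
\E\big[\E[\Phi(x^*a)\mid\cD,a]^2\big]=\E K(x'^*x'').
\]
This tends to $0$, since $\E|x'^*x''|^2=\E\|M\|_F^2\to0$.
\end{proof}

\subsection{Real Case}\label{sec:lowerreal}

Lemma \ref{lem:second} is unchanged, and now $c^2\sim{\rm Beta}(\frac12,\frac{d-1}2)$. If $f(c)^n\le(1-c^2)^{-k/2}$ and $\limsup k/d<1$, then \eqref{eq:beta} becomes
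\[
\big(\E\|M\|_F\big)^2\le\frac{{\rm B}(\frac32,\frac{d-1-k}2)}{{\rm B}(\frac12,\frac{d-1}2)}=O(1/d),
\]
where ${\rm B}$ is the Beta function. The rest of the proof is the same.

\section{Proof of Theorem \ref{th:upper}: Spectral Upper Bound}\label{sec:upper}

In this section $\cT$ is bounded. By unitary invariance we take $x=e_1$. Then $a_i=(g_i,b_i)$, and the standard Gaussian vectors $b_i\in\C^{d-1}$ are independent of all the $g_j$ and $z_j=\cT(y_j)$. Write
\[
D=\begin{pmatrix}\alpha&q^*\\ q&P\end{pmatrix},\qquad
\alpha=\frac1n\sum_iz_i|g_i|^2,\quad q=\frac1n\sum_iz_i\bar g_ib_i,\quad P=\frac1n\sum_iz_ib_ib_i^*.
\]
For real $\zeta>\lmax(P)$, the Schur complement of $\zeta-P$ in $\zeta-D$ is
\[
h_n(\zeta)=\zeta-\alpha-q^*(\zeta-P)^{-1}q.
\]

To describe its limit, let $Z=\cT(Y)$ and $\tau=\max(0,\operatorname{ess\,sup}Z)$. For $\lambda>\tau$, define
\[
U_\lambda=\frac Z{\lambda-Z},\qquad\psi(\lambda)=\lambda\Big(\frac1\delta+\E U_\lambda\Big),\qquad\phi(\lambda)=\lambda\,\E[U_\lambda|G|^2].
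\]
The variable $U_\lambda$ is bounded, $U_\lambda>-1$, and $|U_\lambda|$ decreases to $0$ as $\lambda$ grows. Moreover,
\begin{equation}\label{eq:der}
\psi'=\frac1\delta-\E U_\lambda^2,\qquad\phi'=-\E[U_\lambda^2|G|^2],\qquad
\frac{\psi-\phi}\lambda=\frac1\delta-\E[U_\lambda(V(Y)-1)].
\end{equation}
So $\psi$ is convex and $\psi'\to1/\delta$ at infinity. Put
\[
\bar\lambda=\inf\{\lambda>\tau:\psi'(\lambda)>0\},\qquad\theta=\inf_{\lambda>\tau}\psi(\lambda).
\]
Then $\psi$ is an increasing diffeomorphism from $(\bar\lambda,\infty)$ onto $(\theta,\infty)$. Define $h$ on $(\theta,\infty)$ by $h(\psi(\lambda))=\psi(\lambda)-\phi(\lambda)$ for $\lambda>\bar\lambda$. Its derivative is $h'(\psi(\lambda))=1-\phi'(\lambda)/\psi'(\lambda)\ge1$.

\begin{lemma}[Edge and Overlap]\label{lem:main}
The following hold almost surely.
\begin{enumerate}
\item[(1)] $\lmax(P)\to\theta$, and $h_n\to h$ and $h_n'\to h'$ locally uniformly on $(\theta,\infty)$.
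\item[(2)] If $\phi(\lambda_0)>\psi(\lambda_0)$ for some $\lambda_0>\bar\lambda$, then $\psi-\phi$ has a unique zero $\lambda_*$ in $(\bar\lambda,\infty)$, and
\begin{equation}\label{eq:overlap}
|x^*\hx|^2\to\frac{\psi'(\lambda_*)}{\psi'(\lambda_*)-\phi'(\lambda_*)}>0.
\end{equation}
\end{enumerate}
\end{lemma}

The key to this lemma is the next one.

\begin{lemma}[Largest Eigenvalue with Signed Weights]\label{lem:edge}
Let $b_1,\dots,b_n$ be independent ${\sf CN}(0,I_k)$ vectors with $k\ge2$, let $t_1,\dots,t_n\in(-\infty,1)$, and put $S=\sum_it_ib_ib_i^*$. Then
\[
\E\lmax(S)\le k+\sum_i\frac{t_i}{1-t_i}.
\]
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ denote the average over unit vectors $v\in\C^k$ with density proportional to $e^{v^*Sv}$. Put $\rho=\langle vv^*\rangle$.

\emph{First step: the mean of $v^*Sv$.} Fix $i$, write $b=b_i$ and $t=t_i$, and regard $b$ as a vector of $2k$ real Gaussians of variance $1/2$. The field $b\mapsto vv^*b$ has divergence $2$, and the gradient of $v^*Sv$ in $b$ is $2t\,vv^*b$. Therefore
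\[
\operatorname{div}_b(\rho b)=2+2t\big(\langle\|vv^*b\|^2\rangle-\|\langle vv^*b\rangle\|^2\big)=2+2t\big(b^*\rho b-\|\rho b\|^2\big).
\]
Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E[b^*\rho b]=\tfrac12\,\E\operatorname{div}_b(\rho b)=1+t\,\E[b^*\rho b]-t\,\E\|\rho b\|^2.
\end{equation}
Hence, whatever the sign of $t$,
\[
t\,\E[b^*\rho b]=\frac t{1-t}-\frac{t^2}{1-t}\,\E\|\rho b\|^2\le\frac t{1-t}.
\]
Summing over $i$ yields $\E\langle v^*Sv\rangle\le\sum_it_i/(1-t_i)$.

\emph{Second step: from the mean to the maximum.} Fix $S$ and put $X=\lmax(S)-v^*Sv$. It remains to show that $\langle X\rangle\le k$. Let $e$ be a top unit eigenvector, and write the component of $v$ orthogonal to $e$ as $\sqrt s\,\omega$ with $\|\omega\|=1$. Then $X=s\Delta$, where $\Delta=\lmax(S)-\omega^*S\omega\ge0$. Under the uniform measure, $s$ is independent of $\omega$ and has density proportional to $s^{k-2}$ on $[0,1]$. So under $\langle\cdot\rangle$, given any $\omega$ with $\Delta>0$, the variable $X$ has density proportional to $u^{k-2}e^{-u}$ on $[0,\Delta]$. This is a Gamma variable of mean $k-1$ conditioned to be at most $\Delta$. Its mean is at most $k-1$.
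\end{proof}

We also use three standard estimates. The constant $C$ is universal, and the complex versions follow by separating real and imaginary parts.
\begin{enumerate}
\item[(F1)] An $N\times k$ standard Gaussian matrix $W$ satisfies $\|W^*W-NI\|\le C(\sqrt N u+u^2)$, where $u=\sqrt k+t$, with probability at least $1-2e^{-t^2}$ for each $t\ge0$ \cite[Theorem 4.6.1]{Ver}.
\item[(F2)] A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\E(F-\E F)^4\le C\,\E\|\nabla F\|^4$ \cite[Theorem 2.2]{Pis}.
\item[(F3)] If $\xi$ is a standard Gaussian vector or a vector of independent uniform signs, then for a fixed matrix $H$ and $t\ge0$ we have $\Prob(|\xi^*H\xi-\tr H|>t\|H\|_F)\le Ce^{-t/C}$. This is a weak form of the Hanson--Wright inequality \cite{RV}.
\end{enumerate}
All almost sure statements below come from summable tail bounds and the Borel--Cantelli lemma. They therefore hold for any joint law of the instances for different $n$. Let $B=[b_1,\dots,b_n]$. By (F1) and (F3), $\E\|B\|^4=O(n^2)$, and almost surely
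\begin{equation}\label{eq:basic}
\|B\|^2=O(n),\qquad\max_i\big|\|b_i\|^2/n-1/\delta\big|\to0,\qquad\max_i|g_i|^2=O(\log n).
\end{equation}
Also, almost surely, the empirical law of the $z_i$ converges weakly to the law of $Z$, and $\max_iz_i\to\operatorname{ess\,sup}Z$.

\begin{proof}[Proof of Lemma \ref{lem:main}]
\emph{First step: no eigenvalue above $\theta$.} Fix $\lambda>\tau$. Lemma \ref{lem:edge} with $t_i=z_i/\lambda$ gives
\[
\E[\lmax(P)\mid z_1,\dots,z_n]\le\lambda\Big(\frac dn+\frac1n\sum_i\frac{z_i}{\lambda-z_i}\Big)\longrightarrow\psi(\lambda).
\]
The gradient of $\lmax(P)$ in $B$ has norm at most $2\|\cT\|_\infty\|B\|/n$. By (F2), the conditional fourth central moment of $\lmax(P)$ is $O(n^{-2})$. Hence $\limsup\lmax(P)\le\psi(\lambda)$ almost surely, and so $\limsup\lmax(P)\le\theta$.

Let $P_i=P-z_ib_ib_i^*/n$. A top unit eigenvector $v_i$ of $P_i$ can be chosen independently of $b_i$, so $v_i^*b_i$ is standard Gaussian. Testing $P$ on $v_i$ gives, almost surely,
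\begin{equation}\label{eq:loo}
\max_i\lmax(P_i)\le\lmax(P)+\|\cT\|_\infty\max_i|v_i^*b_i|^2/n=\lmax(P)+o(1).
\end{equation}

\emph{Second step: leaving one sample out.} Fix $\zeta\in\R$, and set
\[
R=(\zeta-P)^{-1},\quad R_i=(\zeta-P_i)^{-1},\quad\ell_n=\frac n{\tr R},\quad r_i=\frac{b_i^*Rb_i}n,\quad s_i=\frac{b_i^*R_ib_i}n.
\]
By (F3), almost surely, $|b_i^*R_ib_i-\tr R_i|\le n^{1/4}\|R_i\|_F$ for all large $n$ and all $i$ for which $R_i$ exists. The rest of this step is deterministic.

Consider any subsequence along which $\limsup\lmax(P)<\zeta$. By \eqref{eq:basic} and \eqref{eq:loo}, the eigenvalues of $R$ and of all the $R_i$ eventually stay in a compact subset of $(0,\infty)$. The same is then true of $\ell_n$, $r_i$ and $s_i$. The difference $R-R_i=z_iRb_ib_i^*R_i/n$ has rank at most one, so $\tr R_i=\tr R+O(1)$ and $s_i=1/\ell_n+o(1)$. The same identity gives $r_i-s_i=z_ir_is_i$. Thus
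\begin{equation}\label{eq:ri}
\frac1{r_i}=\frac1{s_i}-z_i=\ell_n-z_i+o(1)\qquad\text{uniformly in }i.
\end{equation}
In particular, both $\ell_n$ and $\ell_n-\max_iz_i$ are bounded below by a positive constant. Taking the trace in $R(\zeta-P)=I$ gives
\[
\frac\zeta{\ell_n}=\frac{d-1}n+\frac1n\sum_iz_ir_i.
\]
Substituting \eqref{eq:ri}, we conclude that along the subsequence
\begin{equation}\label{eq:fixed}
\text{every limit point $\ell$ of $\ell_n$ satisfies $\ell>\tau$ and $\psi(\ell)=\zeta$.}
\end{equation}

\emph{Third step: identifying the limits.} Statement \eqref{eq:fixed} forces $\zeta\ge\theta$. Applying it to all rational $\zeta$ shows that $\liminf\lmax(P)\ge\theta$. Hence $\lmax(P)\to\theta$.

Now fix $\lambda>\bar\lambda$, let $\zeta=\psi(\lambda)$, and pick $\zeta_0\in(\theta,\zeta)$. The quantity $\ell_n$ increases with $\zeta$. So for each limit point $\ell$ at $\zeta$ there is a limit point $\ell_0\le\ell$ at $\zeta_0$, and $\psi(\ell_0)=\zeta_0<\psi(\ell)$. By convexity $\psi'(\ell)>0$, and therefore $\ell=\lambda$. Thus $\ell_n\to\lambda$.

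\emph{Fourth step: the Schur complement.} With the same $\zeta$, write
\[
q^*Rq=\sum_{i,j}H_{ij},\qquad H_{ij}=\frac{z_ig_i\,(b_i^*Rb_j)\,z_j\bar g_j}{n^2}.
\]
By \eqref{eq:basic}, $\|H\|=O(\log n/n)$, so $\|H\|_F=O(\log n/\sqrt n)$. Replace each $b_i$ by $\xi_ib_i$, where the $\xi_i$ are independent uniform signs. This preserves the law of the data, leaves $R$, $\tr H$ and $\|H\|_F$ unchanged, and turns $q^*Rq$ into $\xi^*H\xi$. So (F3) with $t=n^{1/4}$ gives $q^*Rq-\tr H\to0$ almost surely. By \eqref{eq:ri} and the law of large numbers,
\[
\alpha+q^*Rq=\frac1n\sum_i|g_i|^2(z_i+z_i^2r_i)+o(1)\longrightarrow\E\Big[|G|^2\Big(Z+\frac{Z^2}{\lambda-Z}\Big)\Big]=\phi(\lambda).
\]
Hence, almost surely, $h_n\to h$ at every rational point of $(\theta,\infty)$. The $h_n$ are concave and differentiable, and $h$ is continuously differentiable. So the functions and their derivatives converge locally uniformly, which proves (1).

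Under the hypothesis of (2), $h$ takes a negative value. Since $h'\ge1$, it has a unique zero $\zeta_*=\psi(\lambda_*)$, and eventually $h_n$ has a zero $\zeta_n\to\zeta_*$. The vector $(1,(\zeta_n-P)^{-1}q)$ is an eigenvector of $D$ with eigenvalue $\zeta_n$, and its squared norm is $h_n'(\zeta_n)$. As $\zeta_n>\lmax(P)$, interlacing shows that $\zeta_n$ is the largest eigenvalue of $D$ and is simple. Therefore $|x^*\hx|^2=1/h_n'(\zeta_n)\to1/h'(\zeta_*)$, which is \eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
\emph{Recovery for $\delta>\du$.} Put $\kappa=\sqrt{\delta/\du}>1$. The function $\cT^*_\delta$ takes values in $[-1/(\kappa-1),1)$, so it is bounded and $\tau\le1$. The variable $U_1=Z/(1-Z)$ equals $(V(Y)-1)/\kappa$. Hence
\[
\E U_1^2=\frac1\delta,\qquad\E[U_1(V(Y)-1)]=\frac\kappa\delta>\frac1\delta.
\]
For $\lambda>1$ we have $|U_\lambda|<|U_1|$ wherever $Z\ne0$, so $\psi'(\lambda)>0$ by \eqref{eq:der}. By \eqref{eq:der} and dominated convergence, $\phi(\lambda)-\psi(\lambda)\to(\kappa-1)/\delta$ as $\lambda\downarrow1$. Thus some $\lambda_0>1$ satisfies
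\begin{equation}\label{eq:strict}
\psi'(\lambda_0)>0,\qquad\phi(\lambda_0)>\psi(\lambda_0),
\end{equation}
and Lemma \ref{lem:main}(2) applies.

\emph{Failure for $\delta\le\du$.} We treat bounded $\cT$ here and unbounded $\cT$ in Appendix \ref{app:unb}. Since
\[
2\,\E[U_\lambda(V(Y)-1)]\le\E U_\lambda^2+1/\du\le\E U_\lambda^2+1/\delta,
\]
the identities \eqref{eq:der} give $\psi-\phi\ge\lambda\psi'/2>0$ on $(\bar\lambda,\infty)$. For $\zeta>\lmax(P)$, completing the square in the last $d-1$ coordinates shows that
\begin{equation}\label{eq:schur}
|x^*v|^2\,h_n(\zeta)\le v^*(\zeta-D)v\qquad\text{for all }v\in\C^d.
\end{equation}
Take $v=\hx$, and use $\lmax(D)\ge\lmax(P)\to\theta$. Almost surely, for all $\lambda>\bar\lambda$,
\begin{equation}\label{eq:conv}
\limsup|x^*\hx|^2\le\frac{\psi(\lambda)-\theta}{\psi(\lambda)-\phi(\lambda)}.
\end{equation}
By convexity, the numerator is at most $(\lambda-\bar\lambda)\psi'(\lambda)$, so the ratio is at most $2(\lambda-\bar\lambda)/\lambda$. If $\bar\lambda>0$, we conclude by letting $\lambda\downarrow\bar\lambda$.

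If $\bar\lambda=0$, then $Z\le0$, $\theta=0$, and $U_\lambda\to-\one_{Z\ne0}$ boundedly as $\lambda\downarrow0$. Put $\gamma=\psi'(0+)=1/\delta-\Prob(Z\ne0)\ge0$. The ratio in \eqref{eq:conv} tends to $\gamma/(\gamma+\E[|G|^2\one_{Z\ne0}])$, which settles the case $\gamma=0$. If $\gamma>0$, then $D\preceq0$ eventually has a kernel of dimension at least $\gamma n/2$. The estimator is uniform on its unit sphere, so $\E[|x^*\hx|^4\mid\cD]=O(n^{-2})$, and again $|x^*\hx|\to0$ almost surely.
\end{proof}

\begin{remark}[The Real Case]\label{rmk:real}
Only Lemma \ref{lem:edge} needs attention. Use the weight $e^{v^{\sf T}Sv/2}$ on the real sphere. The divergence is halved and the coordinates of $b$ have variance $1$, so \eqref{eq:stein} gives the same identity for $\E[b^{\sf T}\rho b]$.

In the second step, the density of $X$ given $\omega$ is proportional to $w(u)(\Delta-u)^{-1/2}$ on $(0,\Delta)$, where $w(u)=u^{(k-3)/2}e^{-u/2}$. Let $r=k^{2/3}$. Since $(\log w)'\le(k-u)/(2u)$, the function $w$ decreases on $[k,\infty)$, and $w(k+2r)\le e^{-r^2/(4k)}w(k+r)$. If $\Delta>k+2r$, the unnormalized mass of $(k+2r,\Delta)$ is at most $2\sqrt\Delta\,w(k+2r)$, while that of $(k,k+r)$ is at least $r\,w(k+r)/\sqrt\Delta$. As $X\le\Delta\le2\|S\|$, in all cases
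\[
\langle X\rangle\le k+2k^{2/3}+8\|S\|^2e^{-k^{1/3}/4}.
\]
In our application $k=d-1$ and $\E\|S\|^2=O(n^2)$. So Lemma \ref{lem:edge} holds with an extra term $o(n)$, which does not affect the proof of Lemma \ref{lem:main}.
\end{remark}

\appendix

\section{Proof of Corollary \ref{cor:lower}}\label{app:lower}

We use only that $p(\,\cdot\mid g)$ depends on $|g|$. Suppose first that $Y$ is integer-valued.

Let $(\pi_j)_{j\ge0}$ be the orthonormal polynomials for the law of $|G|^2$. These are Laguerre polynomials, and they form a basis of $L^2$. Write $G_2=\bar cG_1+\sqrt{1-|c|^2}\,G'$ with $G'$ an independent standard Gaussian. Then $\E[|G_2|^{2j}\mid G_1]$ equals $|c|^{2j}|G_1|^{2j}$ plus a polynomial of degree less than $j$ in $|G_1|^2$. This gives, for $i\ge j$ and then by symmetry for all $i,j$,
\[
\E\big[\pi_i(|G_1|^2)\,\pi_j(|G_2|^2)\big]=|c|^{2j}\,\one_{i=j}.
\]
The bounded function $p(y\mid\cdot\,)$ has coefficient $\bar p(y)\,\E[\pi_j(|G|^2)\mid Y=y]$ on $\pi_j$. By Jensen's inequality,
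\[
f(c)=\sum_{j\ge0}|c|^{2j}\,\E\Big[\E[\pi_j(|G|^2)\mid Y]^2\Big]\le\frac1{1-|c|^2}.
\]
So \eqref{eq:beta} holds with $k=n$, which gives the stated bound.

In general, apply this to the measurements $\lfloor2^my_i\rfloor$. Together with the $a_i$, they generate $\sigma$-fields that increase to $\sigma(\cD)$ as $m\to\infty$. The corresponding posterior means form a bounded martingale converging to $M$, and the bound passes to the limit.

In the real case the same bound on $f$ holds, and we use Section \ref{sec:lowerreal} with $k=2n$. \qed

\section{Proof of Corollary \ref{cor:upper}}\label{app:upper}

At $\sigma=0$ we have $V(y)=y$ and $\du=1/\Var(|G|^2)$. This equals $1$ in the complex case and $1/2$ in the real case. So the given $\cT$ is $\cT^*_\delta$ for the noiseless model, and \eqref{eq:strict} holds at $\sigma=0$ for some $\lambda_0>1$.

The function $\cT$ is continuous, bounded and smaller than $1$. Write $Y=|G|^2+\sigma W$ with $W\sim{\sf N}(0,1)$. By dominated convergence, $\psi,\phi,\psi',\phi'$ are jointly continuous in $(\lambda,\sigma)\in(1,\infty)\times[0,\infty)$. Hence \eqref{eq:strict} persists for $\sigma$ in some interval $[0,\sigma_0]$, and Lemma \ref{lem:main}(2) applies there. Since $\psi-\phi$ is strictly increasing on $[\lambda_0,\infty)$, its zero $\lambda_*$ is continuous in $\sigma$. The limit \eqref{eq:overlap} is therefore continuous and positive on $[0,\sigma_0]$, and so bounded away from $0$. \qed

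\section{Unbounded Pre-processing Functions}\label{app:unb}

We complete the proof of the second claim of Theorem \ref{th:upper}, in the notation of Section \ref{sec:upper}.

\paragraph{$Z$ is bounded above.} The variables $U_\lambda$ are still bounded. So $\psi,\phi,\bar\lambda,\theta$ keep their properties, and it suffices to prove \eqref{eq:conv}.

Fix $\epsilon\in(0,1/\delta)$, and choose $K>0$ with $\Prob(Z<-K)<\epsilon$. Eventually there is a subspace of dimension $\lfloor n(1/\delta-\epsilon)\rfloor$ orthogonal to every $b_i$ with $z_i<-K$. Choose it as a function of these vectors and the weights only. The compression of $P$ to this subspace is again a matrix of the same form, with bounded weights $z_i\one_{z_i\ge-K}$ and with $1/\delta-\epsilon$ in place of $1/\delta$. Its $\psi$-function is at least $\psi(\lambda)-\epsilon\lambda$. By Lemma \ref{lem:main}(1),
\[
\liminf\lmax(D)\ge\inf_{\lambda>\tau}\big(\psi(\lambda)-\epsilon\lambda\big).
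\]
Since $\psi(\lambda)/\lambda\to1/\delta$ at infinity, letting $\epsilon\downarrow0$ gives $\liminf\lmax(D)\ge\theta$.

Next, let $D_K,\psi_K,\phi_K$ correspond to $\max(\cT,-K)$. Then $D_K\succeq D$, and $\psi_K'\ge\psi'>0$ on $(\bar\lambda,\infty)$. For $\lambda>\bar\lambda$, apply \eqref{eq:schur} to $D_K$ with $v=\hx$ and $\zeta=\psi_K(\lambda)$. Its right side is at most $\zeta-\lmax(D)$. Hence
\[
\limsup\Big(|x^*\hx|^2\,\big(\psi_K(\lambda)-\phi_K(\lambda)\big)\Big)\le\psi_K(\lambda)-\theta.
\]
Letting $K\to\infty$ gives \eqref{eq:conv} by dominated convergence.

\paragraph{$Z$ is unbounded above.} Almost surely $z_*=\max_iz_i\to\infty$. So the set $J=\{i:|z_i|\ge\sqrt{z_*}\}$ has size $o(n)$, and it eventually contains an index $i_*$ attaining the maximum. By (F1),
\[
\Big\|\frac D{z_*}-\frac1n\sum_{i\in J}\frac{z_i}{z_*}\,a_ia_i^*\Big\|=O(z_*^{-1/2})\to0.
\]
The Gram matrix of $(a_i)_{i\in J}$ dominates that of $(b_i)_{i\in J}$. The latter eventually dominates $(d/2)I$ by (F1), because $J$ is independent of $B$. So the component of $a_{i_*}$ orthogonal to the other $a_i$, $i\in J$, has squared length at least $d/2$. Testing on its direction gives $\lmax(D/z_*)\ge1/(2\delta)-o(1)$.

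The eigenvalue equation now places $\hx$ within $o(1)$ of the span of $(a_i)_{i\in J}$. The projection of $x$ onto this span has squared norm at most
\[
\frac2d\sum_{i\in J}|g_i|^2\le\frac2d\Big(|J|\sum_{i=1}^n|g_i|^4\Big)^{1/2}\to0.
\]
Hence $|x^*\hx|\to0$ almost surely. \qed

\end{document}
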